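\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bbeta}{\boldsymbol{\beta}}

\begin{document}
\title{Traffic Steering Before the Demand Is Known:\\ The Price of a Slow Control Loop in O-RAN}
\author{Claude}
\date{Autonomous unpublished manuscript}
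\maketitle

\begin{abstract}
In an open radio access network (O-RAN), a slow controller decides how each flow is split among radio units before the demands of the next frame are known. Only congestion control and scheduling can react afterwards. In this paper, we determine the worst-case cost of this architecture for downlinks with $N$ nodes placed arbitrarily in the plane, allowing fading, beamforming, power control and interference. We prove three results. $i$) A randomized split that uses only node locations and hardware types gives every user, in expectation, an $\Omega(1/\log N)$ share of its throughput under a fully informed controller, for every demand sequence. $ii$) No policy can guarantee a share above $\delta+O(\log\log N/\log N)$, even if it knows the demand distribution, where $\delta$ is the ratio of the deadline to the frame length. Under tight deadlines, the worst-case loss of proportional-fair utility is therefore $(1+o(1))\ln\ln N$ per user. $iii$) If geometry, randomization or congestion control is removed, the worst-case throughput loss becomes a factor $\Theta(\sqrt K)$ for $K$ users. The upper bound $\sqrt K$ holds for every convex rate region, and it also settles the order of the competitive ratio of oblivious routing in directed graphs.
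\end{abstract}

\section{Introduction}
O-RAN distributes the control of a cellular network over loops that run at very different speeds. The non-real-time RAN intelligent controller (Non-RT RIC) issues policies on a scale of seconds. The near-real-time controller (Near-RT RIC) and the schedulers below it act much faster. Traffic steering spans these loops: the centralized unit (CU) divides the flow of each user equipment (UE) among several radio units (RUs), which then compete for power and spectrum.

Nguyen \emph{et al.} \cite{Nguyen} formalized this as the joint flow-split distribution, congestion control and scheduling (JFCS) problem. Its distinctive feature is the order of decisions. The split ratios of a frame are fixed first, the demands of that frame are revealed next, and the admitted rates and beamformers are chosen last.

\subsection{Motivation}
The authors of \cite{Nguyen} ask what effect the missing demand information has on traffic steering, and they propose to learn the split from past frames. Their theorems bound an auxiliary queue and the congestion control rate in terms of a scaling factor. Neither the split nor the frame length enters these bounds, so the cost of the missing information is left open.

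If traffic may wait for a whole frame, there is no cost, because the CU can hold it until the split has been corrected. The question matters when the deadline is much shorter than a frame, as with a 10~ms deadline and a 1~s control loop. A wrong split is then hard to repair. Congestion control scales all sub-flows of a UE together, so one overloaded RU throttles the whole flow. Moreover, the right split for one UE depends on the demands of the others. A group of distant RUs may be the best choice when few UEs are active and a bottleneck when many are.

\subsection{Main Contributions}
We study the following question: \emph{what share of the throughput of a fully informed controller can be guaranteed to every UE when the split must be chosen first?} We call the reciprocal of this share the \emph{price of slow steering}. For $K$ UEs, $J$ RUs and $N=K+J$, our contributions are as follows.
\begin{itemize}
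\item We give a randomized split whose price is $O(\log N)$ in every planar deployment (Theorem~\ref{th:up}). It uses no information about demands or queues. We make no assumption on the density, regularity or diameter of the deployment.
\item We prove a converse for all policies, including those that know the demand distribution and those that learn it (Theorem~\ref{th:low}). Together, the two bounds give the worst-case tradeoff between proportional-fair utility, deadline and frame length, including its leading constant (Corollary~\ref{cor:pf}).
\item We show that geometry, randomization and congestion control are all needed. Without any one of them, the worst-case price is $\Theta(\sqrt K)$ (Theorems~\ref{th:univ} and~\ref{th:sep}). The upper bound also gives a $\sqrt K$-competitive oblivious routing for $K$ commodities in any directed graph (Corollary~\ref{cor:route}).
\end{itemize}
For the throughput ratio in planar networks, a factor $\log\log N$ remains between our bounds. In the utility loss it is a lower-order term.

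\subsection{Paper Organization and Mathematical Notation}
Section~\ref{s:rw} reviews earlier work, and Section~\ref{s:model} states the model and the problem. Section~\ref{s:alg} describes the steering algorithm. Section~\ref{s:perf} gives its guarantee and the converse, Section~\ref{s:comp} compares with other settings, and Section~\ref{s:conc} concludes. The longer proofs are in the appendices.

\emph{Mathematical notation:} Inequalities between vectors or matrices are entrywise. For a nonnegative matrix $\bx$, row $k$ is $\bx_k$ and its sum is $|\bx_k|$. We write $\bb\circ\bbeta$ for the matrix $[b_k\beta_{kj}]$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\alpha$, $\sigma$ and the list of RU types in Assumption~\ref{as:1}.

\section{Related Work}\label{s:rw}
Queue-based congestion control and scheduling approach the optimal utility when sufficiently long queues are allowed \cite{Neely,Eryilmaz}. Routing can be updated once per frame at the cost of a backlog bound that grows with the frame length; see \cite{Li26} for a recent example. These results do not cover deadlines much shorter than a frame. User association \cite{Ye} and traffic splitting \cite{Singh} are usually optimized for a known set of active users. Online association \cite{Thangaraj} sees each arrival before assigning it, which the Non-RT RIC cannot do.

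The closest theory is oblivious routing. Undirected graphs with $n$ nodes admit fixed routings whose congestion is within $O(\log n)$ of the optimum for all demands \cite{Racke}, and related methods give throughput guarantees with admission control \cite{RackeRosen}. A downlink, however, is a directed single-source network, for which the ratio can be $\Omega(\sqrt n)$ \cite{Azar}. Hajiaghayi \emph{et al.} \cite{HKRL} proved the upper bounds $O(\sqrt n\log n)$ for a single source and $O(\sqrt K n^{1/4}\log n)$ for $K$ commodities in directed graphs. Ene \emph{et al.} \cite{Ene} proved a lower bound $\Omega(n)$ for all pairs. In wireless networks, traffic-oblivious routes and schedules have been computed for given mesh instances \cite{Wang}, and oblivious power assignments have been analyzed for given links \cite{HT}. We know of no earlier worst-case analysis of demand-oblivious flow splitting over a multi-antenna interference model.

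Our proofs use several known ideas: length classes and grid colorings \cite{GOW}, well-separated pairs \cite{CK}, random selection of one class \cite{ABFR}, sampling followed by pruning \cite{CVZ}, and channel-threshold random access \cite{QinBerry}. Our two-level example resembles the familiar scheduling instance with one fast and many slow machines (see, e.g., \cite[App.~E]{JLM}). Theorem~\ref{th:univ} was suggested by the Kadec--Snobar bound on projection constants \cite{KS}. None of these results is needed as a black box.

\section{Network Model and Problem Formulation}\label{s:model}
\subsection{Network Model}
\subsubsection{Wireless Channel and Rate Region}
As in \cite{Nguyen}, one CU feeds $J$ RUs over ideal links, and the RUs serve $K$ single-antenna UEs. RU $j$ has $M_j$ antennas and power budget $P_j$. The channel of link $(k,j)$ is $\sqrt{\xi_{kj}}\,\bg_{kj}$, where $\xi_{kj}$ is a known large-scale gain and $\bg_{kj}\in\mathbb C^{M_j}$ is drawn afresh in each slot. We put $G_{kj}=\|\bg_{kj}\|^2$.

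A \emph{scheduling rule} maps the current fading state, and possibly independent randomness, to beamformers $\bw_{kj}$ with $\sum_k\|\bw_{kj}\|^2\le P_j$. With noise power and bandwidth normalized, link $(k,j)$ has rate $r_{kj}=\ln(1+\gamma_{kj})$, where
\begin{equation}\label{eq:sinr}
\gamma_{kj}=\frac{\xi_{kj}|\bg_{kj}^{\mathsf H}\bw_{kj}|^2}
{1+\sum_{(k',j')\ne(k,j)}\chi_{jj'}\,\xi_{kj'}|\bg_{kj'}^{\mathsf H}\bw_{k'j'}|^2}.
\end{equation}
We treat both spectrum designs of \cite{Nguyen}. In a \emph{shared band}, $\chi_{jj'}=1$ for all $j,j'$. With \emph{dedicated bands}, $\chi_{jj'}$ is $1$ for $j=j'$ and $0$ otherwise.

The link rate region $\cC\subset\mathbb R_+^{K\times J}$ is the closure of the set of $\bx\ge0$ such that some rule has $x_{kj}\le\E\, r_{kj}$ for all links. It is compact, convex and down-closed, i.e., $0\le\by\le\bx\in\cC$ implies $\by\in\cC$. The capacity region is
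\[
\cA=\{(|\bx_1|,\dots,|\bx_K|):\bx\in\cC\}.
\]
A network is called \emph{planar} if it satisfies the following.

\begin{assumption}\label{as:1}
Constants $\alpha>2$ and $\sigma\ge1$ and a finite list of RU types are fixed.
\begin{itemize}
\item The type of RU $j$ determines $M_j$, $P_j>0$ and the law of $\bg_{kj}$. The vectors $\bg_{kj}$ are independent, $\E G_{kj}>0$, and $\E e^{\eta G_{kj}}<\infty$ for some $\eta>0$.
\item UE $k$ and RU $j$ are at arbitrary points $u_k,v_j\in\mathbb R^2$. With $d_{kj}=\max\{1,\|u_k-v_j\|_\infty\}$,
\[
\sigma^{-1}d_{kj}^{-\alpha}\le\xi_{kj}\le\sigma d_{kj}^{-\alpha}.
\]
\end{itemize}
\end{assumption}

This includes Rayleigh fading, channels without fading, and the three-slope path loss of \cite{Nguyen} with bounded shadowing. The choice of norm affects only $\sigma$. Fixed link-dependent line-of-sight vectors, which \cite{Nguyen} allows, are covered only by Theorem~\ref{th:univ}. We write $\Gamma=\max_j\E\max_kG_{kj}$ for the multiuser diversity gain. Jensen's inequality gives $\Gamma\le C\ln(2K)$, and $\Gamma\le C$ if the fading is bounded.

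\subsubsection{Traffic and Queueing Model}
Frames have unit length. A frame contains many slots, so we treat traffic as a fluid that the RUs can serve at any rate matrix in $\cC$. Queue fluctuations on the slot scale are thus ignored. During frame $t$, flow $k$ reaches the CU at a constant rate $A_k[t]$. A \emph{policy} has two parts.
\begin{itemize}
\item At the start of frame $t$, the Non-RT RIC chooses a \emph{split} $\bbeta[t]\ge0$ with $|\bbeta_k[t]|=1$ for all $k$. It may use the whole past and private randomness, but not $\bA[t]$.
\item The Near-RT RIC then sees $\bA[t]$ and $\bbeta[t]$, and it controls admission and scheduling. At the CU, traffic can be discarded, held or released. Every portion of flow $k$ released in frame $t$ is divided among the RUs in the ratios $\bbeta_k[t]$. It must be delivered within time $\delta$ of its arrival at the CU.
\end{itemize}
Thus $\delta\in[0,1]$ is the deadline divided by the frame length. Let $b_k[t]$ be the delivered volume of the flow-$k$ traffic that arrived in frame $t$.

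\subsection{Problem Formulation}
A controller that knows $\bA[t]$ before choosing the split delivers any demand in $\cA$ at once. We call a policy \emph{$\rho$-competitive} if, for every sequence $\bA[1],\bA[2],\ldots\in\cA$,
\begin{equation}\label{eq:comp}
\E\, b_k[t]\ge A_k[t]/\rho\qquad\text{for all }k,t.
\end{equation}
The price of slow steering, $\rho^*$, is the infimum of $\rho$ over all policies.

\begin{remark}
Overloaded demands are covered as well. Suppose that an informed controller would trim $\bA[t]$ to $\ba[t]\in\cA$ by some causal rule. The Near-RT RIC can simulate that rule and treat $\ba[t]$ as the demand. Then \eqref{eq:comp} gives each UE a $1/\rho$ share of its informed throughput, whatever utility the rule pursues.
\end{remark}

Any $\bb$ with $0\le\bb\le\bA[t]$ and $\bb\circ\bbeta[t]\in\cC$ can be delivered without delay. For the converse, define
\[
V(\ba,\bbeta)=\max\{\|\bb\|_1:\ 0\le\bb\le\ba,\ \bb\circ\bbeta\in\cC\}.
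\]
Let $\bb'$ be the delivered part of the traffic that arrives in the first $1-\delta$ of frame $t$. It is released and served inside that frame, so $\bb'\circ\bbeta[t]\in\cC$ by convexity and down-closedness. The remaining arrivals have volume $\delta\bA[t]$. Hence every policy satisfies
\begin{equation}\label{eq:frame}
\|\bb[t]\|_1\le V(\bA[t],\bbeta[t])+\delta\|\bA[t]\|_1 .
\end{equation}

\section{Proposed Demand-Oblivious Steering Algorithm}\label{s:alg}
\subsection{Three Properties of the Rate Region}
The first property is a symmetry. If several RUs look alike from all active UEs, then an equal split among them is nearly optimal for every demand.

\begin{lemma}[Symmetrization]\label{le:sym}
In a planar network, let $\cK'$ be a set of UEs, and let $\cG_1,\dots,\cG_n$ be disjoint nonempty sets of RUs, each of a single type. Suppose that $\xi_{kj}\le\kappa\xi_{kj'}$ whenever $k\in\cK'$ and $j,j'$ lie in the same set. For $\bx\in\cC$, put
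\[
\bar x_{kj}=\frac1{|\cG_i|}\sum_{j'\in\cG_i}x_{kj'}\qquad(k\in\cK',\ j\in\cG_i)
\]
and $\bar x_{kj}=0$ elsewhere. Then $\kappa^{-2}\bar\bx\in\cC$.
\end{lemma}

Lemma~\ref{le:sym} handles links of one length scale at a time. A deployment can have far more than $\log N$ scales, and the next two lemmas allow many of them to be served together. Let $d_k=\min_jd_{kj}$, and call UE $k$ \emph{remote} if $d_k\ge N$. For $s\ge0$, define
\[
\Phi_j(s)=\max\big\{\E[\theta\min\{G_{kj},N\}]:\ \E\theta\le s\big\},
\]
where $\theta$ ranges over $[0,1]$-valued functions of $\bg_{kj}$. This is the truncated fading gain that a link collects in its best fraction $s$ of slots, and a threshold on $G_{kj}$ attains it. The function $\Phi_j$ depends only on $N$ and the type of RU $j$. It is continuous, concave and nondecreasing, with $\Phi_j(0)=0$.

\begin{lemma}[Decomposition]\label{le:dec}
In a planar network, every $\bx\in\cC$ can be written as $\bx=\bx'+\by$ with $\bx',\by\ge0$ such that
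\begin{align}
|\bx'_k|&\le Cd_k^{-\alpha}/N,\label{eq:d1}\\
y_{kj}&=0\quad\text{if }d_{kj}\ge Nd_k,\label{eq:d2}\\
y_{kj}&\le C\xi_{kj}\Phi_j(\tau_{kj}),\label{eq:d3}
\end{align}
for some time shares $\tau_{kj}\ge0$ with $\sum_k\tau_{kj}\le1$ for all $j$.
\end{lemma}

\begin{lemma}[Scheduling remote UEs]\label{le:rem}
In a planar network, let $s_{kj}\ge0$ vanish unless $k$ is remote, and let $\sum_ks_{kj}\le2$ for all $j$. Then the matrix $[c\,\xi_{kj}\Phi_j(s_{kj})]$ belongs to $\cC$.
\end{lemma}
\noindent The three lemmas are proved in Appendix~\ref{ap:lem}.

\subsection{Overall Steering Algorithm}
For an integer $m\ge0$, partition the plane into \emph{$m$-cells} of side $2^{m-1}$, so that a point $u$ lies in the cell with index $\zeta_m(u)=\lfloor2^{1-m}u\rfloor\in\mathbb Z^2$. These partitions are nested. The \emph{class} $(m,z,\nu)$ of link $(k,j)$ consists of its scale $m=\lfloor\log_2d_{kj}\rfloor$, its offset $z=\zeta_m(v_j)-\zeta_m(u_k)$, and the type $\nu$ of RU $j$. Since $2^m\le d_{kj}<2^{m+1}$,
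\begin{equation}\label{eq:offset}
\|z\|_\infty\le4,\qquad\text{and}\quad\|z\|_\infty\ge2\ \text{ if }m\ge1 .
\end{equation}
Let $\cG_k(m,z,\nu)$ be the set of type-$\nu$ RUs in the $m$-cell with index $\zeta_m(u_k)+z$. Finally, define the \emph{window}
\[
W_k=\{\lfloor\log_2d\rfloor:\ d_k\le d<Nd_k\}.
\]
It has at most $\ell=\lceil\log_2N\rceil+1$ elements.

\begin{algorithm}[t]
\caption{Demand-Oblivious Steering in One Frame}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Non-RT RIC:} Draw a mode in $\{1,2,3\}$, an offset $z\in\{-4,\dots,4\}^2$ and a type $\nu$, independently and uniformly.
\STATE \emph{Mode 1:} Send each flow to its nearest RU.
\STATE \emph{Mode 2:} Draw $m$ uniformly from $\{0,\dots,\lfloor2\log_2N\rfloor\}$. Split each flow $k$ equally over $\cG_k(m,z,\nu)$.
\STATE \emph{Mode 3:} Mark each scale independently with probability $1/(4\ell)$. Split each flow $k$ equally over $\cG_k(m_k,z,\nu)$, where $m_k$ is the largest marked scale in $W_k$.
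\STATE A flow whose set is empty or undefined uses its nearest RU.
\STATE \textbf{Near-RT RIC:} Observe $\bA[t]$ and take $\bx\in\cC$ with $|\bx_k|=A_k[t]$ for all $k$, chosen independently of the draws above. Admit and schedule the rates \eqref{eq:b1}, \eqref{eq:b2} or \eqref{eq:b3} of Appendix~\ref{ap:up}, according to the mode.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is run with fresh randomness in every frame. Mode~1 carries the small part $\bx'$ of an informed schedule. Mode~2 carries $\by$ for the UEs that are not remote, and Mode~3 carries it for the remote ones. The Non-RT RIC needs no traffic reports. The Near-RT RIC converts any given informed schedule, such as one found by the inner approximation method of \cite{Nguyen}, into a schedule for the announced split.

\section{Performance Analysis}\label{s:perf}
Let $\Delta=\max_{k,j}d_{kj}/\min_{k,j}d_{kj}$, and read $1/0$ as $\infty$.

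\begin{theorem}[Achievability]\label{th:up}
In every planar network, with a shared band or with dedicated bands, Algorithm~\ref{alg} is $C\ln N$-competitive and holds no traffic at the CU. Moreover,
\begin{equation}\label{eq:up}
\rho^*\le\min\{C\ln N,\ C\ln(2\Delta),\ 1/\delta\}.
\end{equation}
\end{theorem}
\noindent The proof is in Appendix~\ref{ap:up}. By the second term in \eqref{eq:up}, the price stays bounded as a fixed area is densified, however unevenly the nodes are added. The next result shows that, in the worst case, knowledge of the traffic statistics can improve on Algorithm~\ref{alg} only slightly.

\begin{theorem}[Converse]\label{th:low}
Fix either spectrum design. For all sufficiently large $N$, there are a planar network with at most $N$ nodes and a probability law on $\cA$ with the following properties. All RUs have the same type, and all UEs have the same positive mean demand. If the $\bA[t]$ are i.i.d.\ with this law, then every policy satisfies, in every frame,
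\begin{equation}\label{eq:low}
\E\|\bb[t]\|_1\le\Big(\delta+C\,\frac{\ln\ln N}{\ln N}\Big)\,\E\|\bA[t]\|_1 .
\end{equation}
\end{theorem}
\noindent The proof is in Appendix~\ref{ap:low}. The policy may know the law, so \eqref{eq:low} also binds every learning procedure at the Non-RT RIC. The hard network has tiers of increasingly large RU clusters, and the demands within a frame are correlated. With dedicated bands, each UE in it can be given an RU within unit distance. With a shared band, the network is noise-limited.

We now turn to proportional fairness, the objective used in the experiments of \cite{Nguyen}. For i.i.d.\ demands in $\cA$ with means $\bar A_k>0$, let $\bar b_k=\liminf_{T\to\infty}T^{-1}\sum_{t\le T}\E\, b_k[t]$. The utility lost per UE, relative to an informed controller, is $K^{-1}\sum_k\ln(\bar A_k/\bar b_k)$. Take its infimum over policies, and then the supremum over demand laws and planar networks with at most $N$ nodes. Call the result $\Lambda(N,\delta)$.

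\begin{corollary}[Utility--delay tradeoff]\label{cor:pf}
As $N\to\infty$, uniformly in $\delta\in[0,1]$,
\[
\Lambda(N,\delta)=\min\{\ln\ln N,\ \ln(1/\delta)\}+O(\ln\ln\ln N).
\]
The error term is $O(1)$ if $\delta\ge\ln\ln N/\ln N$. If $\delta\le1/\ln N$, then $\Lambda(N,\delta)=(1+o(1))\ln\ln N$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:up} gives $\Lambda\le\min\{\ln\ln N+C,\ln(1/\delta)\}$. In Theorem~\ref{th:low}, all $\bar A_k$ are equal. Concavity of the logarithm and \eqref{eq:low} therefore give
\[
\frac1K\sum_k\ln\frac{\bar A_k}{\bar b_k}\ge\ln\frac{\sum_k\bar A_k}{\sum_k\bar b_k}\ge-\ln\Big(\delta+C\frac{\ln\ln N}{\ln N}\Big)
\]
for every policy. All three claims follow.
\end{proof}

Up to the stated error, there are thus two regimes. The worst-case loss first grows as the logarithm of the number of deadlines per frame. It stops growing once a frame lasts about $\ln N$ deadlines, however slow the control loop then becomes.

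\section{Performance Comparison}\label{s:comp}
Algorithm~\ref{alg} uses the geometry of the network, chooses its split at random, and discards traffic. We now determine the price when one of these is unavailable. A single upper bound covers all three cases.

\begin{theorem}[Universal bound]\label{th:univ}
Let each of $K$ flows have a finite nonempty set of links. Let $\cC$ be any nonempty compact, convex and down-closed set of nonnegative link rates, with capacity region $\cA$. Then there is a fixed split $\bbeta$ such that
\[
(\ba/\sqrt K)\circ\bbeta\in\cC\qquad\text{for all }\ba\in\cA .
\]
\end{theorem}
\noindent The proof is in Appendix~\ref{ap:univ}. It makes no assumption on the physical layer. The following matching bounds are proved in Appendix~\ref{ap:sep}.

\begin{theorem}[Necessity of each ingredient]\label{th:sep}
Let $\delta=0$.
\begin{itemize}
\item[(a)] \emph{No geometry.} For every prime $p$, there is a shared-band network with $K=p^2$, $J=p^3$, single antennas, no fading and gains in $\{0,1\}$, in which $\rho^*\ge\sqrt K/6$.
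\item[(b)] \emph{No randomization.} For either spectrum design and every square $K\ge4$, there is a planar network with $K$ UEs and $N\le CK^{(\alpha+1)/2}$ in which the following holds. For every deterministic policy, some sequence of nonzero demands in $\cA$ gives $\|\bb[t]\|_1\le C\Gamma K^{-1/2}\|\bA[t]\|_1$ in every frame.
\item[(c)] \emph{No congestion control.} In the network of (b), suppose that a randomized policy almost surely delivers all traffic for each demand sequence in $\cA/\rho$. Then $\rho\ge c\sqrt K/\Gamma$.
\end{itemize}
\end{theorem}

For bounded fading, all three bounds match Theorem~\ref{th:univ} up to a constant. For Rayleigh fading, (b) and (c) match it up to $O(\log K)$. Part (b) applies to the equal-split and nearest-RU benchmarks of \cite{Nguyen}, to capacity-proportional splitting, and to every deterministic learning rule. Each of them has a worst-case price that is polynomial in $N$, whereas that of Algorithm~\ref{alg} is logarithmic.

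Theorem~\ref{th:univ} also applies to wired networks.

\begin{corollary}[Directed oblivious routing]\label{cor:route}
Every directed graph with edge or node capacities and $K$ routable commodities has an oblivious routing whose congestion is at most $\sqrt K$ times the optimum, for every demand.
\end{corollary}
\begin{proof}
Take the simple paths of commodity $k$ as its links, and let $\cC$ be the set of path flows that respect the capacities. Apply Theorem~\ref{th:univ} and rescale the demand.
\end{proof}

This removes the factor $n^{1/4}\log n$ from the bound of \cite{HKRL}. It gives the ratio $n$ for all pairs and $\sqrt n$ for a single source. These match the lower bounds of \cite{Ene} and \cite{Azar}, respectively, up to constants.

\section{Conclusion}\label{s:conc}
We have quantified the cost of fixing the flow split before the demand is known. In planar downlinks with tight deadlines, the worst-case loss of proportional-fair utility is $(1+o(1))\ln\ln N$ per UE, and a randomized split attains it without traffic information. Deterministic steering can lose a polynomial factor in throughput. These are scaling laws for a fluid model, and our constants are too large to predict the performance of a particular deployment. It remains open to close the $\log\log N$ gap in the throughput ratio and to extend Theorem~\ref{th:up} to fixed line-of-sight channels.

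\appendices
\section{Proofs of Lemmas \ref{le:sym}--\ref{le:rem}}\label{ap:lem}
We first record two estimates. Since $r_{kj}\le\gamma_{kj}\le\xi_{kj}G_{kj}\|\bw_{kj}\|^2$, every $\bx\in\cC$ satisfies
\begin{equation}\label{eq:ub}
x_{kj}\le C\xi_{kj},\qquad\sum_kx_{kj}\le C\Gamma\max_k\xi_{kj}.
\end{equation}
Next, $\ln(1+S/(1+I))$ is convex and decreasing in $I$. It is concave in $S$ and vanishes at $S=0$. Because $\xi_{kj}\le\sigma$, it follows that
\begin{equation}\label{eq:lb}
\E\ln\Big(1+\frac{P_j\xi_{kj}G_{kj}}{1+I}\Big)\ge c\,\xi_{kj}
\end{equation}
whenever $I\ge0$ is independent of $\bg_{kj}$ and $\E I\le C$.

\begin{proof}[Proof of Lemma~\ref{le:sym}]
The map $\bx\mapsto\bar\bx$ is continuous, so we may assume that a rule $\bw(\cdot)$ achieves $\bx$. Switch off all beams outside $\cK'\times\bigcup_i\cG_i$. This does not reduce the remaining rates.

Let $\pi$ permute each $\cG_i$ and fix all other RUs. The array $\bg'$ with $\bg'_{kj}=\bg_{k\pi(j)}$ has the same law as $\bg$. Define a new rule in which RU $\pi(j)$ sends the beam $\bw_{kj}(\bg')$ to UE $k$. It meets the power budgets because $j$ and $\pi(j)$ have the same type.

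Under the new rule, UE $k\in\cK'$ receives from beam $(k',\pi(j))$ the power
\[
\frac{\xi_{k\pi(j)}}{\xi_{kj}}\cdot\xi_{kj}\big|(\bg'_{kj})^{\mathsf H}\bw_{k'j}(\bg')\big|^2 .
\]
This is within a factor $\kappa$ of the power that it receives from beam $(k',j)$ under the old rule in state $\bg'$. Also $\chi_{\pi(j)\pi(j')}=\chi_{jj'}$. By \eqref{eq:sinr}, the new $\gamma_{k\pi(j)}$ is at least $\kappa^{-2}$ times the old $\gamma_{kj}$ in state $\bg'$. Since $\ln(1+\kappa^{-2}\gamma)\ge\kappa^{-2}\ln(1+\gamma)$, link $(k,\pi(j))$ has mean rate at least $\kappa^{-2}x_{kj}$ for $k\in\cK'$ and $j\in\bigcup_i\cG_i$. Averaging over a uniformly random $\pi$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:dec}]
Suppose first that a rule achieves $\bx$. Put $\theta_{kj}=\E[\|\bw_{kj}\|^2\mid\bg_{kj}]/P_j\in[0,1]$ and $\tau_{kj}=\E\theta_{kj}$, so that $\sum_k\tau_{kj}\le1$. From $G\le\min\{G,N\}+G^3/N^2$,
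\[
x_{kj}\le P_j\xi_{kj}\E[\theta_{kj}G_{kj}]\le P_j\xi_{kj}\big(\Phi_j(\tau_{kj})+CN^{-2}\big).
\]
The resulting bound extends to all of $\cC$, because the time shares range over a compact set and $\Phi_j$ is continuous. Together with \eqref{eq:ub}, it gives a constant $C_0$ such that
\[
x_{kj}\le C_0\xi_{kj}\Phi_j(\tau_{kj})+C_0d_k^{-\alpha}N^{-2},\qquad x_{kj}\le C_0d_{kj}^{-\alpha}.
\]
Set $x'_{kj}=\min\{x_{kj},C_0d_k^{-\alpha}N^{-2}\}$ and $\by=\bx-\bx'$. Then \eqref{eq:d1} holds because $J\le N$. The first bound above gives \eqref{eq:d3}, and the second gives \eqref{eq:d2} because $\alpha>2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:rem}]
Let $\theta_{kj}$ attain $\Phi_j(s_{kj}/4)$. In each slot, flag the links independently with probabilities $\theta_{kj}(\bg_{kj})$. If RU $j$ has exactly one flagged link, it serves that link with a matched beam at full power. Otherwise it is silent.

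Fix a remote UE $k$ and an RU $j$. With probability at least $1-\sum_{k'}s_{k'j}/4\ge1/2$, no other link of RU $j$ is flagged. This event is independent of $\bg_{kj}$ and of the flag of $(k,j)$. When $(k,j)$ is served, its interference is at most
\[
I=\sum_{j'\ne j}P_{j'}\xi_{kj'}G_{kj'} .
\]
This variable is independent of all channels and flags of RU $j$, and $\E I\le CJN^{-\alpha}\le C$. The signal power is at least $S=P_j\xi_{kj}\min\{G_{kj},N\}$, and $S\le CN^{1-\alpha}\le C$. Averaged over $I$, the rate is therefore at least $\ln(1+S/(1+\E I))\ge cS$. Hence
\[
\E\, r_{kj}\ge c\,\xi_{kj}\Phi_j(s_{kj}/4)\ge(c/4)\,\xi_{kj}\Phi_j(s_{kj}).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:up}}\label{ap:up}
Fix a frame and the matrix $\bx$ chosen in Algorithm~\ref{alg}. Take $\bx'$, $\by$ and $\tau_{kj}$ from Lemma~\ref{le:dec}. Note that $\by\in\cC$, and put $\kappa=2^\alpha\sigma^2$. All admission constants below are taken to be at most $1$, so that $b_k\le A_k[t]$.

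\emph{Mode 1.} Give each UE a fraction $1/K$ of the slots, in which its nearest RU serves it and all other RUs are silent. By \eqref{eq:lb}, it receives a rate of at least $cd_k^{-\alpha}/K$. By \eqref{eq:d1}, we can admit
\begin{equation}\label{eq:b1}
b_k=c\,|\bx'_k| .
\end{equation}

\emph{Mode 2.} Let $\cE$ be the set of links in the drawn class $(m,z,\nu)$. We claim that we can admit
\begin{equation}\label{eq:b2}
b_k=\frac1{36\kappa^2}\sum_{j:(k,j)\in\cE}y_{kj}.
\end{equation}
We may assume that $\cE$ is nonempty, so that \eqref{eq:offset} holds. For $e\in\{0,\dots,5\}^2$, let $\cK_e$ be the set of UEs with $\zeta_m(u_k)\equiv e\pmod6$. The sets $\cG_k(m,z,\nu)$ with $k\in\cK_e$ are pairwise equal or disjoint.

Take $k,k'\in\cK_e$ and $j\in\cG_{k'}(m,z,\nu)$. Then $\zeta_m(v_j)-\zeta_m(u_k)\equiv z\pmod6$. If $m\ge1$, some coordinate of this difference is congruent to $2$, $3$ or $4$, and so has absolute value at least $2$. Hence $d_{kj}\ge2^{m-1}$, which is also true for $m=0$. Any RU $j'$ in the same cell as $j$ then satisfies $d_{kj'}\le d_{kj}+2^{m-1}\le2d_{kj}$, so $\xi_{kj}\le\kappa\xi_{kj'}$.

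Lemma~\ref{le:sym} therefore applies to $\cK_e$ and the restriction of $\by$ to $\cE$. It carries the rate $36b_k$ for every $k\in\cK_e$, split equally over $\cG_k(m,z,\nu)$. Time sharing among the $36$ values of $e$ proves the claim.

If $k$ is not remote and $y_{kj}>0$, then $d_{kj}<N^2$ by \eqref{eq:d2}. The class of this link is thus drawn with probability at least $c/\ln N$. So in Mode~2, every UE that is not remote has $\E\, b_k\ge c|\by_k|/\ln N$.

\emph{Mode 3.} Condition on $z$ and $\nu$. A \emph{group of scale $m$} is the set of type-$\nu$ RUs in an $m$-cell, provided that it is nonempty. Groups of different scales are regarded as distinct even if they coincide as sets. For a group $\cG$ of scale $m$, let $\cE(\cG)$ consist of the links $(k,j)$ of class $(m,z,\nu)$ with $k$ remote, $j\in\cG$ and $y_{kj}>0$. For each such link, $\cG=\cG_k(m,z,\nu)$ and $m\in W_k$. Define the load
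\[
\lambda(\cG)=\frac1{|\cG|}\sum_{(k,j)\in\cE(\cG)}\tau_{kj}\le1 .
\]

The main estimate is that, for every type-$\nu$ RU $i$,
\begin{equation}\label{eq:harm}
\sum_{\cG\ni i}\lambda(\cG)\le\sum_{n=1}^J\frac1n\le\ell ,
\end{equation}
regardless of the number of scales. To see this, note that the groups containing $i$ form an increasing chain. List their members in the order in which they enter the chain. The $n$-th RU on the list appears only in groups of the chain that have size at least $n$. Its time shares sum to at most $1$, and each of its links belongs to at most one $\cE(\cG)$. It therefore contributes at most $1/n$ to the sum.

Call $\cG$ \emph{open} if its scale is marked and the groups of larger marked scale that contain $\cG$ have total load at most $1$. The open groups containing a given RU have total load at most $2$, as we see by applying the definition to the one of smallest scale.

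Suppose that a remote UE $k$ has been assigned the group $\cG$ and that $\cG$ is open. For all $j\in\cG$, put
\[
s_{kj}=\frac1{|\cG|}\sum_{j':(k,j')\in\cE(\cG)}\tau_{kj'} .
\]
Set all other $s_{kj}$ to zero. Then $\sum_ks_{kj}\le2$ for all $j$, so Lemma~\ref{le:rem} applies. If $(k,j')\in\cE(\cG)$ and $j\in\cG$, then $d_{kj}\le2d_{kj'}$ and hence $\xi_{kj}\ge\xi_{kj'}/\kappa$. By concavity of $\Phi_j$ and \eqref{eq:d3},
\[
\xi_{kj}\Phi_j(s_{kj})\ge\frac{\xi_{kj}}{|\cG|}\sum_{j'}\Phi_j(\tau_{kj'})\ge\frac c{|\cG|}\sum_{j'}y_{kj'},
\]
where both sums run over $j'$ with $(k,j')\in\cE(\cG)$. The right side does not depend on $j$. Under the equal split, we can thus admit
\begin{equation}\label{eq:b3}
b_k=c\sum_{j':(k,j')\in\cE(\cG)}y_{kj'}
\end{equation}
for all these UEs simultaneously, with $b_k=0$ for the others.

Now fix a link $(k,j)$ with $k$ remote and $y_{kj}>0$. With probability at least $c$, its offset and type are drawn. It then belongs to $\cE(\cG)$ for a group $\cG$ of its scale $m$. It contributes to \eqref{eq:b3} if $m$ is marked and neither of the following events occurs.
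\begin{itemize}
\item A larger scale in $W_k$ is marked. This has probability at most $1/4$, since $|W_k|\le\ell$.
\item The groups of larger marked scale containing $\cG$ have total load above $1$. This has probability at most $1/4$, by \eqref{eq:harm} and Markov's inequality.
\end{itemize}
These two events depend only on the marks of scales larger than $m$. The link therefore contributes with probability at least $c/(8\ell)$. So in Mode~3, every remote UE has $\E\, b_k\ge c|\by_k|/\ln N$.

Averaging over the three modes gives, for every $k$,
\[
\E\, b_k[t]\ge c\,\frac{|\bx'_k|+|\by_k|}{\ln N}=c\,\frac{A_k[t]}{\ln N}.
\]

\emph{The other two bounds.} At most $\log_2\Delta+2$ scales occur in the network. Run Mode~2 alone, with $m$ uniform over these scales and with $\bx$ in place of $\by$. The proof of \eqref{eq:b2} used only $\by\in\cC$, so this policy is $C\ln(2\Delta)$-competitive.

Finally, let $\delta>0$. The CU keeps only the traffic that arrives in the last $\delta$ of frame $t$ and releases it exactly $\delta$ later, in frame $t+1$. By then $\bA[t]$ is known. The Non-RT RIC takes $\bx\in\cC$ with row sums $\bA[t]$ and sets $\bbeta_k[t+1]=\bx_k/A_k[t]$ whenever $A_k[t]>0$. The released traffic is served at once, so $\bb[t]=\delta\bA[t]$. \hfill$\square$

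\section{Proof of Theorem \ref{th:low}}\label{ap:low}
\emph{The network.} Fix integers $L,B\ge2$ and numbers $\mu_0,\dots,\mu_{L-1}\ge1$. Choose $R\ge1$ and put $\varepsilon=R^{-\alpha}$. With dedicated bands, take $R=1$. With a shared band, take $R$ so large that $\varepsilon\mu_m\le1$ for all $m$. The constants below do not depend on $L$, $B$, $R$ or the $\mu_m$.

A level-$m$ square has side $h_m=R(2B)^m$. Start with one square of level $L-1$. Tile the lower-left quarter of each level-$m$ square, $m\ge1$, with $B^2$ squares of level $m-1$. Place one UE at the center of the lower-left quarter of each level-$0$ square. Then $K=B^{2(L-1)}$, and there are $KB^{-2m}$ squares of level $m$, each containing $B^{2m}$ UEs.

At the center of the upper-right quarter of each level-$m$ square, place a \emph{site} of $n_m=\lceil\mu_m(2B)^{\alpha m}\rceil$ RUs, called level-$m$ RUs. All RUs have the same type, and the gains are any that satisfy Assumption~\ref{as:1}. Note that
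\[
\varepsilon\mu_m\le n_mh_m^{-\alpha}\le2\varepsilon\mu_m .
\]

An upper-right quarter contains no UE. So a level-$m$ site is at distance at least $h_m/4$ from every UE, and at most $h_m$ from the UEs of its own square. The level-$m$ sites lie on a square lattice of spacing $h_m$. Since $\alpha>2$, every UE $k$ satisfies
\begin{equation}\label{eq:sum}
\sum_{j\text{ of level }m}\xi_{kj}\le Cn_mh_m^{-\alpha}\le C\varepsilon\mu_m .
\end{equation}
The network has three properties.
\begin{itemize}
\item[(P1)] Each UE receives a rate of at most $C\varepsilon\mu_m$ from the level-$m$ RUs.
\item[(P2)] The level-$m$ RUs deliver a total rate of at most $C\Gamma\varepsilon\mu_mKB^{-2m}$.
\item[(P3)] There is a constant $c_1>0$ such that the following demand lies in $\cA$: one arbitrarily chosen UE in each level-$m$ square asks for $c_1\varepsilon\mu_m$, and all others ask for $0$.
\end{itemize}
(P1) and (P2) follow from \eqref{eq:ub}, \eqref{eq:sum} and the distance bound $h_m/4$. For (P3), let each level-$m$ RU send a matched beam at full power to the chosen UE of its square, and let all other RUs be silent. With dedicated bands there is no interference. With a shared band, the interference on link $(k,j)$ is at most $\sum P_{j'}\xi_{kj'}G_{kj'}$, summed over level-$m$ RUs $j'\ne j$. This sum is independent of $\bg_{kj}$, and its mean is at most $C$ by \eqref{eq:sum}. By \eqref{eq:lb}, each chosen UE receives at least $cn_mh_m^{-\alpha}$, which proves (P3).

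\emph{The demands.} Take $B=L^3$ and $\mu_m=B^m$. In \emph{scenario $m$}, the demand is that of (P3), with the active UE chosen uniformly in each level-$m$ square. Its total is $D_m=c_1\varepsilon KB^{-m}$, and each UE has mean demand $D_m/K$. Choose scenario $m$ with probability $Z/D_m$, where $Z$ is the normalizing constant. Then all UEs have the same mean demand, and $\E\|\bA\|_1=LZ$.

\emph{The bound.} Fix a split $\bbeta$ and put
\[
f_m=\frac1K\sum_k\ \sum_{j\text{ of level }m}\beta_{kj},\qquad\text{so that}\quad\sum_mf_m=1 .
\]
In scenario $m$, we divide the traffic counted in $V(\bA,\bbeta)$ according to the level of the RU that carries it.
\begin{itemize}
\item Level $m$ carries at most $\sum_kA_k\sum_{j\text{ of level }m}\beta_{kj}$, whose mean is $f_mD_m$.
\item By (P1), the lower levels carry at most $C\varepsilon B^{m-1}$ to each of the $KB^{-2m}$ active UEs. The total is at most $CD_m/B$.
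\item By (P2), the higher levels carry at most $C\Gamma\varepsilon KB^{-m-1}\le C\Gamma D_m/B$.
\end{itemize}
Since $\Gamma\le CL\ln L$ and $B=L^3$, the last two parts sum to at most $D_m/L$ for large $L$. Hence
\[
\E\, V(\bA,\bbeta)\le\sum_m\frac Z{D_m}\Big(f_m+\frac1L\Big)D_m=2Z=\frac2L\,\E\|\bA\|_1 .
\]
Under any policy, $\bbeta[t]$ is independent of $\bA[t]$. By \eqref{eq:frame},
\[
\E\|\bb[t]\|_1\le(\delta+2/L)\,\E\|\bA[t]\|_1 .
\]
The network has at most $\exp(CL\ln L)$ nodes. For large $N$, we can therefore take $L\ge c\ln N/\ln\ln N$, which gives \eqref{eq:low}. \hfill$\square$

\section{Proof of Theorem \ref{th:univ}}\label{ap:univ}
Delete the links whose rate is zero throughout $\cC$, and then the flows left without links, whose demand in $\cA$ is always zero. The set
\[
\cC^\circ=\{\bq\ge0:\ \langle\bq,\bx\rangle\le1\ \text{ for all }\bx\in\cC\}
\]
is now compact. By separation and down-closedness, a vector $\by\ge0$ lies in $\cC$ if and only if $\langle\bq,\by\rangle\le1$ for all $\bq\in\cC^\circ$. We must therefore find a split with
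\[
F(\bbeta;\bx,\bq):=\sum_k|\bx_k|\,\langle\bbeta_k,\bq_k\rangle\le\sqrt K
\]
for all $(\bx,\bq)\in\cC\times\cC^\circ$.

The function $F$ is bilinear in $\bbeta$ and the array $[\,|\bx_k|q_{kj}\,]$. Apply von Neumann's minimax theorem to the set of splits and the convex hull of these arrays, both of which are compact. It then suffices to show that, for every finitely supported random pair $(\bx,\bq)$ in $\cC\times\cC^\circ$, some split has $\E F\le\sqrt K$.

Let $\psi_k=\E|\bx_k|^2$. Flows with $\psi_k=0$ contribute nothing to $\E F$ and are omitted from the sums below. For the others, take
\[
\bbeta_k=\E\big[\,|\bx_k|\,\bx_k\big]/\psi_k ,
\]
whose entries sum to $1$. Let $\tilde\bx$ be a copy of $\bx$ that is independent of $(\bx,\bq)$. The numbers $\langle\tilde\bx_k,\bq_k\rangle$ are nonnegative and sum to at most $1$. Hence
\begin{align*}
\E F&=\E\sum_k\frac{|\bx_k||\tilde\bx_k|}{\psi_k}\langle\tilde\bx_k,\bq_k\rangle
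\le\E\max_k\frac{|\bx_k||\tilde\bx_k|}{\psi_k}\\
&\le\Big(\sum_k\frac{\E|\bx_k|^2\;\E|\tilde\bx_k|^2}{\psi_k^2}\Big)^{1/2}\le\sqrt K .
\end{align*}
This proves the theorem. \hfill$\square$

\section{Proof of Theorem \ref{th:sep}}\label{ap:sep}
\emph{(a)} Identify the UEs with the points of $\mathbb F_p^2$, and consider the $p^2$ non-vertical lines. Each has $p$ points, and two of them share at most one point. Create an RU $(k,\omega)$ for every such line $\omega$ and every $k\in\omega$. It has one antenna and unit power, and all its fading coefficients equal $1$. Its gain is $0$ at the UEs of $\omega\setminus\{k\}$ and $1$ at all other UEs.

Choose $\omega$ uniformly, and give demand $\ln2$ to the UEs of $\omega$ and $0$ to the rest. This demand lies in $\cA$, since each RU $(k,\omega)$ can serve UE $k$ without disturbing the other UEs of $\omega$.

Fix a split. Among the RUs of line $\omega$, only $(k,\omega)$ reaches UE $k\in\omega$. These RUs thus carry at most $\ln2\sum_{k\in\omega}\beta_{k,(k,\omega)}$, whose mean over $\omega$ is at most $(K/p^2)\ln2=\ln2$.

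Call the RUs of the other lines \emph{foreign}. In a given slot, let $S$ be their total power, and let $S_k$ be the part of it that reaches UE $k$. Each foreign RU misses at most one UE of $\omega$, so $\sum_{k\in\omega}(S-S_k)\le S$. Hence all UEs of $\omega$, with at most one exception, have $S_k\ge S/2$. A foreign beam of power $s\in(0,1]$ that is meant for UE $k$ and reaches it has rate at most
\[
\frac s{1+S_k-s}\le\frac s{S_k}.
\]
From foreign RUs, the exceptional UE therefore receives at most $1$, and the other UEs of $\omega$ receive at most $2$ in total.

It follows that $\E\, V(\bA,\bbeta)\le3+\ln2$ for every split, while $\|\bA\|_1=p\ln2$. By \eqref{eq:frame}, $\rho^*\ge p\ln2/(3+\ln2)\ge\sqrt K/6$.

\emph{(b)} Use the network of Appendix~\ref{ap:low} with $L=2$, $B=\sqrt K$, $\mu_0=1$ and $\mu_1=B$. It has $N\le CB^{\alpha+1}$ nodes. Consider any split $\bbeta$.

Suppose that some UE sends at least half of its flow to level-$0$ RUs. Give that UE alone the demand $c_1\varepsilon B$, which lies in $\cA$ by (P3) with $m=1$. By (P1), $V\le C\varepsilon$.

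Otherwise, every UE sends more than half of its flow to level-$1$ RUs. Give each UE the demand $c_1\varepsilon$, which lies in $\cA$ by (P3) with $m=0$. The total demand is $c_1\varepsilon B^2$, and $V\le C\Gamma\varepsilon B$ by (P2).

Since $\Gamma\ge c$, in both cases we have found a nonzero $\ba\in\cA$ with
\begin{equation}\label{eq:det}
V(\ba,\bbeta)\le C\Gamma K^{-1/2}\|\ba\|_1 .
\end{equation}
Under a deterministic policy, $\bbeta[t]$ is a function of the earlier demands. Choose $\bA[t]$ recursively by \eqref{eq:det} and apply \eqref{eq:frame}.

\emph{(c)} The law of $\bbeta[1]$ does not depend on the demand. For each $\ba\in\cA$, the hypothesis gives $(\ba/\rho)\circ\bbeta[1]\in\cC$ almost surely. Since $\cC$ is closed and convex, the split $\bbeta=\E\bbeta[1]$ satisfies $(\ba/\rho)\circ\bbeta\in\cC$. Thus $V(\ba,\bbeta)\ge\min\{1,1/\rho\}\|\ba\|_1$ for all $\ba\in\cA$. Also $\cA/\rho\subseteq\cA$, which forces $\rho\ge1$. Now \eqref{eq:det} gives $\rho\ge c\sqrt K/\Gamma$. \hfill$\square$

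\end{document}
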